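\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\SVP}{\mathrm{SVP}}
\newcommand{\Gap}{\mathrm{GapSVP}}
\newcommand{\nz}[1]{\lvert #1\rvert_{\Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title[Polynomial Rank and Efficient Separation]{Polynomial Rank, Efficient Separation,\\ and the Shortest Vector Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that bounded pure-integer programs admit a monotone closure of polynomial rank that can be separated by split cuts in polynomial time if and only if a shortest lattice vector can be approximated within a polynomial factor in polynomial time. The separation algorithm may return cuts stronger than those defining the closure. If it may return arbitrary valid cuts, it still approximates the length of a shortest vector. Unconditionally, we obtain a closure with polynomial-time separation and rank $O(2^nL^7)$ for $n$ variables and input length $L$. We also show that $O(L^8)$ rounds of Gomory's fractional and mixed-integer cuts reach the integer hull of a polytope, provided that cuts are read from all rows of all tableaux, feasible or not, and that every generated inequality, even a redundant one, is kept with an integer slack.
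\end{abstract}
\maketitle

\section{Introduction}
Consider a polytope $P=\{y\in\R^n:a_i^\top y\le b_i,\ 1\le i\le m\}$ given by integer data of dense binary encoding length $L$, and write $P_I=\conv(P\cap\Z^n)$. For $\pi\in\Z^n\setminus\{0\}$ and $k\in\Z$, the open strip $k<\pi^\top y<k+1$ contains no integer point. We call $(\pi,k)$ a \emph{split}. A \emph{split cut} for a convex set $K$ is an inequality that holds at all points of $K$ outside such a strip. A \emph{closure} $T$ assigns to every compact convex set $K\subseteq\R^n$, in every dimension, a compact convex set $T(K)$ such that
\[
K\cap\Z^n\subseteq T(K)\subseteq K,\qquad K\subseteq K'\ \Longrightarrow\ T(K)\subseteq T(K').
\]
The second property is \emph{monotonicity}. The \emph{rank} of $P$ under $T$ is the least $j$ with $T^j(P)=P_I$. We say that $T$ has \emph{polynomial rank} if one polynomial in $L$ bounds the rank of every polytope.

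For polytopes in $[0,1]^n$, the lift-and-project closure of Balas, Ceria, and Cornu\'ejols~\cite{BCC} and the operators of Lov\'asz and Schrijver~\cite{LS} have two useful properties at once. One round can be separated in polynomial time, and $n$ rounds give the integer hull. For general integer variables, the classical closures lose at least one of these properties. Lift-and-project remains tractable and converges in the limit~\cite{OM}, but it needs $\Omega(H)$ rounds on the segment $2y_1-2y_2=1$, $0\le y_1\le H$. The Chv\'atal--Gomory closure has exponential rank already in the plane~\cite{Chv}, and separation over it is NP-hard~\cite{Eis}. Basu, Conforti, Di Summa, and Jiang~\cite{BCDJ} conjectured that the split closure has polynomial rank. Bhardwaj and Narayanan proved this, first in fixed dimension~\cite{BNfixed} and then in general, with the bound $O(L^9)$~\cite{BN}. Separation over the split closure, however, is NP-hard as well~\cite{CapLet}.

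We ask whether some closure has both properties for general integer programs. A \emph{separation algorithm} for $T$ receives $P$ and a rational point $x\in P$. It either returns an inequality that is valid for $P_I$ and violated by $x$, or correctly reports that $x\in T(P)$. Thus it must cut off every point outside $T(P)$, and it may do so with cuts stronger than those of $T$. The closure is \emph{efficient} if it has a polynomial-time separation algorithm. In particular, a closure with exact polynomial-time separation is efficient. The algorithm \emph{uses split cuts} if each inequality it returns is a split cut for $P$ and comes with its split.

The answer depends on a basic problem about lattices. Given a rational basis of a lattice of rank $n$ whose shortest nonzero vector has Euclidean length $\ell$, the problem $\SVP_\gamma$ asks for a nonzero lattice vector of length at most $\gamma(n)\ell$. The problem $\Gap_\gamma$ asks only for a number between $\ell$ and $\gamma(n)\ell$. The intractability of these problems for polynomial $\gamma$ is the standard worst-case assumption of lattice-based cryptography~\cite{Ajtai,Regev}.

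\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Some closure of polynomial rank has a polynomial-time separation algorithm that uses split cuts.
\item[(b)] For some polynomial $\gamma$, the problem $\SVP_\gamma$ can be solved in polynomial time.
\end{enumerate}
If any efficient closure has polynomial rank, whatever cuts it uses, then $\Gap_\gamma$ can be solved in polynomial time for some polynomial $\gamma$.
\end{theorem}

Under the standard assumption, then, no closure plays the role of lift-and-project for general integer programs. Both directions are quantitative. In the next two theorems, $\gamma$ and $\rho$ are nondecreasing functions with positive integer values, computable in time polynomial in $n$.

\begin{theorem}\label{thm:upper}
For every $\gamma$ there is a closure under which every polytope has rank $O(\gamma(n)^2L^7)$, and which has a separation algorithm that uses split cuts and runs in polynomial time with an oracle for $\SVP_\gamma$. In particular, there is an efficient closure of rank $O(2^nL^7)$.
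\end{theorem}

\begin{theorem}\label{thm:lower}
Let $c$ be a positive integer, and let $T$ be a closure under which every simplex without integer points has rank at most $\rho(n)L^c$. Then, for some $\gamma(n)=\rho(n)n^{O(c)}$, the problem $\Gap_\gamma$ can be solved in randomized polynomial time with a separation algorithm for $T$ as an oracle. If that algorithm uses split cuts, the same holds for $\SVP_\gamma$. Both reductions are deterministic when $\rho$ is polynomially bounded.
\end{theorem}

A closure passes only a convex set in $\R^n$ from one round to the next. Theorem~\ref{thm:lower} does not apply to procedures that retain more, such as lift-and-project on a binary expansion of the variables. Gomory's method is another such procedure, since the slack of each cut becomes a new integer variable. A \emph{Gomory round} adds the fractional cut~\cite{Gom63} and the mixed-integer cut~\cite{Gom60} of every row of every simplex tableau of the current system, feasible or not. Every inequality is kept and has an integer slack. This includes redundant inequalities, and in particular the fractional inequality of a row whose right-hand side is an integer. Section~\ref{sec:gomory} gives the formulas. Cuts from single tableau rows are weaker than general split cuts~\cite{CorLi}, and they involve no choice of multipliers and no lattice computation. Polynomially many rounds of them nevertheless suffice.

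\begin{theorem}\label{thm:gomory}
For every polytope $P$ given by integer data of encoding length $L$, the system obtained after $O(L^8)$ Gomory rounds defines $P_I$.
\end{theorem}

We do not claim that a Gomory round can be separated efficiently, and we do not know whether feasible tableaux alone suffice. We also do not know whether an algorithm for $\Gap_\gamma$ can replace the one for $\SVP_\gamma$ in the construction of an efficient closure.

Pokutta and Schulz~\cite{PS} studied the rank of abstract monotone cutting-plane operators in the $0$--$1$ cube. Del Pia~\cite{DP} recently showed that integer feasibility over $0$--$1$ polytopes of Chv\'atal rank one is as hard as lattice problems. His result concerns solving programs of small rank under one fixed closure, while Theorem~\ref{thm:lower} concerns the rank of all efficient closures. The algorithm behind Theorem~\ref{thm:upper} is close in spirit to the reduce-and-split heuristic of Andersen, Cornu\'ejols, and Li~\cite{ACL}.

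\subsection*{Idea of the proof}
Bhardwaj and Narayanan~\cite{BN} combine a barrier function of the slacks with Banaszczyk's transference theorem~\cite{Ban}, applied in a local norm. The theorem supplies a wide split at each point but gives no efficient way to find it. We keep these two ingredients and show in Section~\ref{sec:rank} that convergence survives when every cut is weakened by a factor $\Gamma$, at the cost of a factor $\Gamma^2$ in the number of rounds. If a point violates even a weakened cut, then some integer combination of tableau rows is very short. An approximate shortest vector algorithm finds a combination that is still short enough to give a violated split cut. Weakened cuts need not reach $P_I$ exactly, so we add a small family of Chv\'atal--Gomory cuts that finishes the process. Section~\ref{sec:separation} separates both families.

For the converse, take a simplex without integer points and shrink it about its center in many small steps. A closure of small rank must get ahead of this motion at most of the steps, by monotonicity. At such a step it cuts off a vertex of the next simplex, and that vertex lies at a known distance from the boundary of the current one. The cut therefore exhibits a large ball without integer points, which forces a short vector in the dual lattice. This is done in Section~\ref{sec:converse}.

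Finally, pivoting on one fractional cut and reading the row of another adds the two cuts in Gomory's group. Section~\ref{sec:gomory} uses this to produce the row combinations that lattice reduction would have found.

\section{Reducing the violation with weak cuts}\label{sec:rank}
Write $\nz t=\dist(t,\Z)$ and $\{t\}=t-\lfloor t\rfloor$. All norms are Euclidean. An affine function is \emph{integral} if its $n+1$ coefficients are integers, and its norm is the norm of its coefficient vector. The slack of row $i$ is $s_i(y)=b_i-a_i^\top y$.

The theorems are trivial for empty $P$, so assume $P\ne\varnothing$ and $n\ge1$. Since $P$ is bounded, $n^2\le mn\le L$. By Cramer's rule, each vertex of $P$ has numerators and a common denominator of magnitude $2^{O(L)}$. Hence
\[
M=1+\max_i\max_{y\in P}s_i(y)\le2^{O(L)}.
\]
If $P_I$ is nonempty, it is the convex hull of integer points with coordinates of magnitude $2^{O(L)}$. A second use of Cramer's rule describes it by finitely many inequalities $g\le0$, where $g$ is integral and
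\begin{equation}\label{eq:sizes}
\|g\|\le2^{O(nL)},\qquad g\le2^{O(nL)}\ \text{ on }P.
\end{equation}
If $P_I$ is empty, we describe it by the single function $g\equiv1$.

\subsection{Weak split cuts}
Let $K$ be compact and convex. Let $p$ and $q$ be affine functions that are nonnegative on $K$ and satisfy $p(y)-q(y)=\pi^\top y+f$ with $\pi\in\Z^n$ and $f\in\R$. For $\Gamma\ge1$, we call
\begin{equation}\label{eq:weak}
p(y)+q(y)\ge\nz f/\Gamma
\end{equation}
a \emph{$\Gamma$-weak split cut} for $K$. On $K$ we have $p+q\ge|\pi^\top y+f|$. Thus~\eqref{eq:weak} holds on all of $K$ if $\pi=0$ or $f\in\Z$. Otherwise it is a split cut for the split $(\pi,\lfloor-f\rfloor)$.

Whether a point $x\in K$ satisfies these cuts depends on the segments in $K$ with midpoint $x$. For $\pi\in\R^n$, put
\[
w_K(x,\pi)=\max\{\pi^\top v:x+v\in K,\ x-v\in K\}.
\]

\begin{lemma}\label{lem:width}
Let $x\in K$. If $x$ satisfies all $\Gamma$-weak split cuts for $K$, then $\nz{\pi^\top x}\le(\Gamma+1)w_K(x,\pi)$ for every $\pi\in\Z^n$. If $x$ violates one of them, then $\nz{\pi^\top x}>(\Gamma-1)w_K(x,\pi)$ for some $\pi\in\Z^n$.
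\end{lemma}
\begin{proof}
For $\pi\in\R^n$, let $\omega(\pi)$ be the infimum of $p(x)+q(x)$ over affine functions $p,q$ that are nonnegative on $K$ and satisfy $\nabla p-\nabla q=\pi$. We claim that $\omega(\pi)=w_K(x,\pi)$. If $x\pm v\in K$, then $\nabla p^\top v\le p(x)$ and $-\nabla q^\top v\le q(x)$, so $\pi^\top v\le\omega(\pi)$. Conversely, $\omega$ is finite and sublinear, so it is the support function of $V=\{v:\pi^\top v\le\omega(\pi)\text{ for all }\pi\}$. Let $v\in V$, and let $p$ be affine and nonnegative on $K$. The pairs $(p,0)$ and $(0,p)$ give $|\nabla p^\top v|\le p(x)$, that is, $p(x\pm v)\ge0$. Hence $x\pm v\in K$, which proves the claim.

For a pair as in~\eqref{eq:weak}, we have $|\pi^\top x+f|\le p(x)+q(x)$. So $\nz f$ and $\nz{\pi^\top x}$ differ by at most $p(x)+q(x)$. If $x$ satisfies~\eqref{eq:weak}, then $\nz{\pi^\top x}\le(\Gamma+1)(p(x)+q(x))$, and we take the infimum over all pairs. If $x$ violates~\eqref{eq:weak}, then $\nz{\pi^\top x}>(\Gamma-1)(p(x)+q(x))\ge(\Gamma-1)\omega(\pi)$.
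\end{proof}

\subsection{The convergence bound}
We use the following consequence of Banaszczyk's theorem~\cite[Theorem~2.3]{Ban}, in the form given in~\cite[Lemma~2]{BN}. Here $\Lambda^*$ denotes the dual lattice.

\begin{lemma}\label{lem:ban}
If $\Lambda$ is a lattice of rank $n$ and $\xi\notin\Lambda$ lies in its span, then some nonzero $u\in\Lambda^*$ satisfies $\nz{\langle u,\xi\rangle}\ge\|u\|\dist(\xi,\Lambda)/(6n)$.
\end{lemma}

We state the convergence bound for any sequence of relaxations with the property in Lemma~\ref{lem:width}, so that it also applies to Gomory rounds. The local norm in the proof is adapted from~\cite{BN}. The ratio $g/G$ that decreases in each round is a potential of Karmarkar's type~\cite{Kar}.

\begin{proposition}\label{prop:conv}
Let $\kappa\ge1$, and let $P=Q_0\supseteq Q_1\supseteq\cdots$ be compact convex sets such that
\begin{equation}\label{eq:hyp}
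\nz{\pi^\top x}\le\kappa\,w_{Q_j}(x,\pi)\qquad\text{for all }j\ge0,\ x\in Q_{j+1},\ \pi\in\Z^n.
\end{equation}
Let $g$ be affine, with $g\le0$ on $P\cap\Z^n$ and $g\le H$ on $P$, where $H>0$. Then
\[
g\le(1-\delta)^jH\sqrt M\quad\text{on }Q_j,\qquad\text{where }\delta=\frac1{2304\,mn^2\kappa^2}.
\]
\end{proposition}
\begin{proof}
Let $G(y)=\prod_{i=1}^m(1+s_i(y))^{1/(2m)}$, so that $1\le G\le\sqrt M$ on $P$. Put $H_j=(1-\delta)^jH$. We show by induction that $g\le H_jG$ on $Q_j$. This is clear for $j=0$. Assume it for $j$, and suppose that some $x\in Q_{j+1}$ has $g(x)>(1-\delta)H_jG(x)$. In particular, $g(x)>0$.

Define a linear map by $Dv=(v_0,v_1,\ldots,v_m)$, where
\[
v_0=\frac{\nabla g^\top v}{g(x)},\qquad v_i=\frac{-a_i^\top v}{1+s_i(x)}\quad(1\le i\le m).
\]
It is injective because $P$ is bounded, so $D\Z^n$ is a lattice of rank $n$. Suppose $z\in\Z^n$ and $\|D(z-x)\|<1$. Then $g(z)>0$, and $s_i(z)>-1$ for all $i$. As $s_i(z)$ is an integer, $z\in P$, which contradicts the assumption on $g$. Hence $\dist(Dx,D\Z^n)\ge1$. Lemma~\ref{lem:ban} gives $u\ne0$ such that $\pi=D^\top u$ is an integer vector and $\nz{\pi^\top x}\ge\|u\|/(6n)$.

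Put $\eta=1/(6n\kappa)$, so that $\delta=\eta^2/(64m)$. By~\eqref{eq:hyp}, there is a vector $v$ with $x\pm v\in Q_j$ and $\langle u,Dv\rangle=\pi^\top v\ge\eta\|u\|$. Thus $\|Dv\|\ge\eta$. After shortening $v$, we may assume $\|Dv\|=\eta$. Let $E=\sum_{i=1}^mv_i^2$. We apply the induction hypothesis at $x\pm v$, then the inequality of arithmetic and geometric means, and then the bound $\sqrt{1+t}\le1+t/2-t^2/16$ for $|t|\le1$. This gives
\begin{equation}\label{eq:two}
(1-\delta)(1\pm v_0)<\frac{G(x\pm v)}{G(x)}\le\frac1m\sum_{i=1}^m\sqrt{1\pm v_i}\le1\pm\frac1{2m}\sum_{i=1}^mv_i-\frac E{16m}.
\end{equation}
Averaging over the two signs yields $E<16m\delta=\eta^2/4$. Therefore $|v_0|>3\eta/4$, while the right side of~\eqref{eq:two} is at most $1+\sqrt E/2<1+\eta/4$. For the sign that makes $\pm v_0$ positive, the left side exceeds $1+3\eta/4-2\delta>1+\eta/4$. This contradiction completes the induction.
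\end{proof}

\subsection{The rank bound}
To pass from a tiny violation to none, we add a second family of cuts. Put $N=n+1$. Suppose that $U\ge2^{N+1}$ is a power of two and $g$ is an integral affine function such that
\begin{equation}\label{eq:round}
K\subseteq[-U,U]^n,\qquad\|g\|\le U,\qquad g\le U^{-7N}\ \text{ on }K.
\end{equation}
We then call $g\le0$ a \emph{rounding cut} for $K$. It holds on $K\cap\Z^n$, because $g<1$ on $K$.

For $\Gamma=\Gamma(n)\ge1$, let $T_\Gamma(K)$ be the set of points of $K$ that satisfy all $\Gamma$-weak split cuts and all rounding cuts for $K$. A cut of either kind for a set is also one for each of its subsets. Hence $T_\Gamma$ is a closure.

\begin{proposition}\label{prop:rank}
The rank of $P$ under $T_\Gamma$ is $O(\Gamma^2mn^4L)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:width}, the sets $Q_j=T_\Gamma^j(P)$ satisfy~\eqref{eq:hyp} with $\kappa=\Gamma+1$. By~\eqref{eq:sizes}, there is a power of two $U\ge2^{N+1}$ with $\log U=O(nL)$ such that $P\subseteq[-U,U]^n$ and $\|g\|\le U$ for all defining functions $g$ of $P_I$. By Proposition~\ref{prop:conv}, all these functions are at most $U^{-7N}$ on $Q_j$ for some $j=O(\delta^{-1}n^2L)=O(\Gamma^2mn^4L)$. Each inequality $g\le0$ is then a rounding cut for $Q_j$, so $Q_{j+1}=P_I$.
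\end{proof}

\section{Separation by lattice reduction}\label{sec:separation}
A \emph{basis} of a system of inequalities is a set $B$ of $n$ rows with linearly independent normals. For $\lambda\in\R^B$, write $\lambda^\top b=\sum_{j\in B}\lambda_jb_j$. If $\pi=\sum_{j\in B}\lambda_ja_j$, then
\begin{equation}\label{eq:identity}
\sum_{j\in B}\lambda_js_j(y)=\lambda^\top b-\pi^\top y.
\end{equation}
When $\pi$ is an integer vector and $\lambda^\top b\notin\Z$, it follows that
\begin{equation}\label{eq:cut}
\sum_{j\in B}|\lambda_j|\,s_j(y)\ge\nz{\lambda^\top b}
\end{equation}
is a split cut for the split $(\pi,\lfloor\lambda^\top b\rfloor)$.

\subsection{Finding a split}
We first show that a violated weak cut gives a strongly violated cut of the form~\eqref{eq:cut}.

\begin{lemma}\label{lem:witness}
Let $Q$ be a polytope given by integer inequalities, let $x\in Q$, and let $\kappa\ge4$. Suppose that $\nz{\pi^\top x}>\kappa\,w_Q(x,\pi)$ for some $\pi\in\Z^n$. Then there are a basis $B$ and $\lambda\in[-1,1]^B$ such that
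\[
\sum_{j\in B}\lambda_ja_j\in\Z^n,\qquad\sum_{j\in B}|\lambda_j|\,s_j(x)\le\frac1{2\kappa},\qquad\nz{\lambda^\top b}\ge\frac18.
\]
\end{lemma}
\begin{proof}
Multiply $\pi$ by $\lceil1/(4\nz{\pi^\top x})\rceil$. Both sides of the assumed inequality are multiplied by this number, and afterwards $1/4\le\nz{\pi^\top x}\le1/2$. Thus $w_Q(x,\pi)<1/(2\kappa)$. By linear programming duality,
\[
w_Q(x,\pi)=\max\{\pi^\top v:|a_i^\top v|\le s_i(x)\text{ for all }i\}
=\min\Bigl\{\sum_i|\lambda_i|\,s_i(x):\sum_i\lambda_ia_i=\pi\Bigr\},
\]
and the minimum is attained by a vector $\lambda$ supported on a basis. By~\eqref{eq:identity}, $\nz{\lambda^\top b}\ge1/4-1/(2\kappa)\ge1/8$. Now subtract from each $\lambda_j$ a nearest integer. This keeps $\sum_j\lambda_ja_j$ integral, leaves $\nz{\lambda^\top b}$ unchanged, and does not increase any $|\lambda_j|$.
\end{proof}

A short integer combination of the rows is useful only if its value at $x$ is far from an integer. The next lemma finds such a combination. Its proof follows the use of Korkin--Zolotarev bases by H\aa stad~\cite{Has} and by Lagarias, Lenstra, and Schnorr~\cite{LLS}. We write $u_i^*$ for the Gram--Schmidt vectors of a lattice basis $u_1,\ldots,u_n$.

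\begin{lemma}\label{lem:lattice}
Suppose we are given a rational basis of a lattice $\Lambda\subseteq\R^n$ of rank $n$, a rational vector $\xi$, and a rational $\beta>0$. Suppose that some $u_0\in\Lambda$ has $\|u_0\|\le\beta$ and $\nz{\langle u_0,\xi\rangle}\ge1/16$. With an oracle for $\SVP_\gamma$, we can find in polynomial time a vector $u\in\Lambda$ with
\[
\|u\|\le9n\gamma(n)\beta,\qquad\nz{\langle u,\xi\rangle}\ge1/8.
\]
\end{lemma}
\begin{proof}
Write $\gamma=\gamma(n)$. We build a basis $u_1,\ldots,u_n$ of $\Lambda$. Given $u_1,\ldots,u_{i-1}$, call the oracle on the projection $\Lambda_i$ of $\Lambda$ orthogonal to these vectors. Let $u_i^*$ be the primitive vector of $\Lambda_i$ in the direction returned. Lift it to $u_i\in\Lambda$ with Gram--Schmidt coefficients in $[-1/2,1/2]$. Each $\|u_i^*\|$ is at most $\gamma$ times the greatest length in the input basis, so all these vectors have polynomial encoding length.

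Let $k$ be the last index at which $u_0$ has a nonzero coefficient in this basis. For $i\le k$, the projection of $u_0$ to $\Lambda_i$ is nonzero. Hence
\begin{equation}\label{eq:gs}
\|u_i^*\|\le\gamma\beta\qquad(i\le k).
\end{equation}
For $i=1,\ldots,n$ in turn, subtract from $\xi$ an integer multiple of the $i$th dual basis vector so that $\xi_i=\langle u_i^*,\xi\rangle$ lies in $[-1/2,1/2]$. This changes neither the earlier $\xi_j$ nor any of the numbers $\nz{\langle u,\xi\rangle}$ with $u\in\Lambda$. Expanding $u_0$ in the Gram--Schmidt vectors gives
\[
\frac1{16}\le|\langle u_0,\xi\rangle|\le\beta\sum_{i\le k}\frac{|\xi_i|}{\|u_i^*\|}.
\]
So there is a first index $i$ with $|\xi_i|\ge\|u_i^*\|/(16n\gamma\beta)$, and $i\le k$. By~\eqref{eq:gs}, $|\xi_j|<1/(16n)$ for all $j<i$.

Let $t=\lceil1/(4|\xi_i|)\rceil$, so that $1/4\le t|\xi_i|\le1/2$. Reduce $tu_i$ by $u_{i-1},\ldots,u_1$ to obtain a lattice vector $u=tu_i^*+\sum_{j<i}\mu_ju_j^*$ with $|\mu_j|\le1/2$. Then $\langle u,\xi\rangle$ is within $1/32$ of $t\xi_i$, so $\nz{\langle u,\xi\rangle}\ge1/8$. Moreover,
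\[
\|u\|\le16n\gamma\beta\,t|\xi_i|+n\gamma\beta/2\le9n\gamma\beta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sepweak}
Let $\kappa=300n^3\gamma(n)$ and $\Gamma=\kappa+1$. If a rational point $x\in P$ violates a $\Gamma$-weak split cut for $P$, then a violated cut of the form~\eqref{eq:cut} can be found in polynomial time with an oracle for $\SVP_\gamma$.
\end{lemma}
\begin{proof}
Put $\sigma_i=s_i(x)+1/(2n\kappa)$. By Lemmas~\ref{lem:width} and~\ref{lem:witness} and by~\eqref{eq:identity}, there is an integer vector $\pi_0=\sum_i\lambda_i^0a_i$ with
\[
\sum_i|\lambda_i^0|\,\sigma_i\le\frac1\kappa,\qquad\nz{\pi_0^\top x}\ge\frac18-\frac1{2\kappa}\ge\frac1{16}.
\]

We compute a basis $B$ such that every vector $a_i/\sigma_i$ is a combination of the vectors $a_j/\sigma_j$, $j\in B$, with coefficients in $[-2,2]$. This is an approximate barycentric spanner~\cite{AK}. Start with any basis. Whenever a coefficient exceeds $2$ in absolute value, exchange the two rows concerned. Each exchange more than doubles $|\det(a_j/\sigma_j)_{j\in B}|$. These determinants have polynomial encoding length, so there are polynomially many exchanges.

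Map each $\pi=\sum_{j\in B}\lambda_ja_j$ to $u(\pi)=(\lambda_j\sigma_j)_{j\in B}$. The image of $\Z^n$ is a rational lattice $\Lambda$, and $\pi^\top x=\langle u(\pi),\xi\rangle$ for $\xi=(a_j^\top x/\sigma_j)_{j\in B}$. By the choice of $B$, each coordinate of $u(\pi_0)$ is at most $2/\kappa$ in absolute value. Apply Lemma~\ref{lem:lattice} with $\beta=2n/\kappa$. It returns an integer vector $\pi=\sum_{j\in B}\lambda_ja_j$ with $\nz{\pi^\top x}\ge1/8$ and
\[
\sum_{j\in B}|\lambda_j|\,s_j(x)\le n\|u(\pi)\|\le\frac{18n^3\gamma(n)}\kappa<\frac1{16}.
\]
By~\eqref{eq:identity}, $\nz{\lambda^\top b}>1/16$. Thus $x$ violates~\eqref{eq:cut}.
\end{proof}

\subsection{Finding a Chv\'atal--Gomory cut}
Rounding cuts need no oracle. We use two polynomial-time algorithms of Lenstra, Lenstra, and Lov\'asz~\cite{LLL}. The first computes a \emph{reduced} basis of a lattice: the Gram--Schmidt coefficients lie in $[-1/2,1/2]$, and $\|u_{i+1}^*\|^2\ge\|u_i^*\|^2/2$ for all $i$. The second~\cite[Proposition~1.39]{LLL} takes rational numbers $\alpha_1,\ldots,\alpha_k$ and $0<\varepsilon<1$, and finds integers $z_0,\ldots,z_k$ with
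\begin{equation}\label{eq:dioph}
1\le z_0\le2^{k(k+1)/4}\varepsilon^{-k},\qquad|z_i-z_0\alpha_i|\le\varepsilon\quad(1\le i\le k).
\end{equation}

\begin{lemma}\label{lem:lll}
Let $u_1,\ldots,u_d$ be a reduced basis, let $R>0$, and let $k$ be the last index with $\|u_k^*\|\le R$, or $k=0$ if there is none. Every lattice vector of length at most $R$ is an integer combination of $u_1,\ldots,u_k$, and these vectors have length at most $2^{d/2}R$.
\end{lemma}
\begin{proof}
A lattice vector whose last nonzero coefficient has index $i$ has length at least $\|u_i^*\|$. This proves the first assertion. For $i\le k$, we have $\|u_i\|^2\le\sum_{j\le k}\|u_j^*\|^2\le\sum_{j\le k}2^{k-j}R^2\le2^dR^2$.
\end{proof}

\begin{lemma}\label{lem:sepround}
If a rational point $x\in P$ violates a rounding cut for $P$, then we can find in polynomial time an integral affine function $h$ with $h<1$ on $P$ and $h(x)>0$.
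\end{lemma}
\begin{proof}
Let $g$ and $U$ satisfy~\eqref{eq:round} for $K=P$, with $g(x)>0$. The maximum of $g$ on $P$ is positive and attained at a vertex, so it is at least $2^{-O(L)}$. Hence $U\le2^{O(L)}$. Let $\tau$ be the power of two with $\tau\le g(x)<2\tau$. The value $g(x)$ lies between $1$ and the reciprocal of the common denominator of $x$. There are therefore polynomially many candidates for $(U,\tau)$. We try each of them and test the result by linear programming. Consider the correct pair.

Give an affine function $h$ the norm $\|h\|_\tau=(\|h\|^2+h(x)^2/\tau^2)^{1/2}$. The integral affine functions form a lattice of rank $N$, and $\|g\|_\tau\le2U$. Lemma~\ref{lem:lll} with $R=2U$ gives integral affine functions $u_1,\ldots,u_k$ whose span contains $g$ and which satisfy $\|u_i\|_\tau\le U^2$. Find rational numbers $\alpha_i$ such that $\bar h=\sum_i\alpha_iu_i$ satisfies
\[
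\bar h\le U^{-7N}\ \text{ on }P,\qquad\bar h(x)\ge\tau.
\]
By Farkas' lemma this is a linear program of polynomial size. It is feasible because $g$ is a solution.

Apply~\eqref{eq:dioph} with $\varepsilon=U^{-5}$. Then $z_0\le U^{6N}$. Put $h=\sum_{i=1}^kz_iu_i$ and $e=h-z_0\bar h$, so that $\|e\|_\tau\le NU^{-3}$. Since $P\subseteq[-U,U]^n$ and $U\ge2N$, we have $|e|\le N^2U^{-2}\le1/4$ on $P$. Also $|e(x)|\le\tau\|e\|_\tau<\tau$. Hence $h\le U^{-N}+1/4<1$ on $P$, and $h(x)>z_0\tau-\tau\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $T_\Gamma$ with $\Gamma=300n^3\gamma(n)+1$. By Proposition~\ref{prop:rank}, the rank of $P$ is $O(\gamma(n)^2mn^{10}L)$. Since $n^2\le mn\le L$, this is $O(\gamma(n)^2L^7)$.

Given $P$ and $x\in P$, run the procedures of Lemmas~\ref{lem:sepweak} and~\ref{lem:sepround}, abandoning any attempt in which a step fails, and test whether either has produced a violated cut. A cut from the first procedure is a split cut by~\eqref{eq:cut}. In the second, $0<h(x)<1$ shows that $h$ is not constant, and $h\le0$ is a split cut for the strip $0<h<1$. If neither procedure succeeds, then the two lemmas show that $x\in T_\Gamma(P)$.

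The first vector of a reduced basis solves $\SVP_\gamma$ for $\gamma(n)=\lceil2^{n/2}\rceil$. This gives the last assertion.
\end{proof}

\section{Short vectors from cuts}\label{sec:converse}
The only property of the closure that we need is contained in the following lemma.

\begin{lemma}\label{lem:chain}
Let $T$ be a closure, and let $K_0\supseteq K_1\supseteq\cdots\supseteq K_{2r}$ be nonempty compact convex sets with $T^r(K_0)=\varnothing$. Then $K_{j+1}\not\subseteq T(K_j)$ for more than half of the indices $j\in\{0,\ldots,2r-1\}$.
\end{lemma}
\begin{proof}
Otherwise there are indices $j_1<\cdots<j_r$ with $K_{j_i+1}\subseteq T(K_{j_i})$. Put $j_0=-1$. If $T^{i-1}(K_0)$ contains $K_{j_{i-1}+1}$, then it contains $K_{j_i}$, and monotonicity gives $T^i(K_0)\supseteq K_{j_i+1}$. By induction, $T^r(K_0)\supseteq K_{j_r+1}\ne\varnothing$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
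The rank bound depends on encoding length, so we first replace the input lattice by one with $n^{O(1)}$ bits. Compute a reduced basis, and apply Lemma~\ref{lem:lll} with $R=\|u_1\|$. The vectors $u_1,\ldots,u_k$ generate a lattice that contains a shortest vector, and their Gram--Schmidt lengths lie between $2^{-n/2}R$ and $2^{n/2}R$. In the orthonormal Gram--Schmidt coordinates, these vectors form the product of the diagonal matrix of those lengths and a unit triangular matrix with entries of magnitude at most one. This product has condition number $2^{O(n)}$. Scale it by a power of two so that its singular values lie between $4n$ and $2^{O(n)}$, and replace each entry by an integer at distance at most one. The perturbation has operator norm at most $n$, so it changes all lengths by a factor between $3/4$ and $5/4$.

At the cost of a constant factor, we may therefore assume that the lattice is $C\Z^k$, where $k\le n$ and $C$ is a nonsingular integer matrix with entries of magnitude $2^{O(n)}$. Let $\ell=\min\{\|C\pi\|:0\ne\pi\in\Z^k\}$. Then $1\le\ell\le\|Ce_1\|$. We measure distances in $\R^k$ by $|y|=\|C^{-\top}y\|$. The maximum of $\pi^\top y$ over $|y|\le1$ is $\|C\pi\|$.

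Next we construct the simplices. The simplex $\Sigma=\{u\in\R^k:u_i\ge-1\text{ for all }i,\ \sum_iu_i\le1\}$ lies between the Euclidean balls of radii $1/n$ and $2n$ about the origin. For a power of two $d$ with $1\le d<2\|Ce_1\|$ and an index $i\le k$, let
\[
K_j=\frac{e_i}2+\frac1{8nd}\Bigl(1-\frac j{4r}\Bigr)C^\top\Sigma,\qquad j=0,\ldots,2r.
\]
The simplex $K_0$ does not depend on $r$, and it has an integer description of length at most $L_0=n^{O(1)}$. We take $r$ to be the least power of two with $r\ge\rho(n)L_0^c$. Every $K_j$ then has polynomial encoding length. Moreover, $K_j$ contains the ball of radius
\[
\varepsilon=\frac1{32n^2rd}
\]
about each point of $K_{j+1}$. For every pair $(d,i)$, the reduction chooses $j\in\{0,\ldots,2r-1\}$ uniformly at random. It calls the separation algorithm on $K_j$ and each of the $k+1$ vertices of $K_{j+1}$.

Suppose that one of these calls returns an inequality, violated by a vertex $x$. A closed half of the ball of radius $\varepsilon$ about $x$ violates the inequality as well. This half contains a ball $W\subseteq K_j$ of radius $\varepsilon/2$. Since the inequality is valid for $(K_j)_I$, the ball $W$ has no integer point. Apply Lemma~\ref{lem:ban} to the lattice $C^{-\top}\Z^k$, whose dual is $C\Z^k$, and to the image of the center of $W$. We obtain $1/2\ge\ell\varepsilon/(12n)$, that is,
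\begin{equation}\label{eq:sound}
\ell\le6n/\varepsilon=192n^3rd.
\end{equation}
If the inequality is a split cut with split $(\pi,k')$, then $W$ lies in the strip $k'<\pi^\top y<k'+1$. The values of $\pi^\top y$ on $W$ fill an interval of length $\varepsilon\|C\pi\|$. Hence $C\pi$ is a nonzero lattice vector with
\begin{equation}\label{eq:vector}
\|C\pi\|<1/\varepsilon=32n^2rd.
\end{equation}

It remains to show that an inequality is returned for a small value of $d$. Take $d$ with $\ell\le d<2\ell$. A vector $\pi\in\Z^k$ with $\|C\pi\|=\ell$ is primitive, so some coordinate $\pi_i$ is odd. For this pair $(d,i)$ and every $y\in K_0$, we have $|\pi^\top y-\pi_i/2|\le\ell/(4d)\le1/4$. Thus $K_0$ has no integer point, and $T^r(K_0)=\varnothing$ by assumption. By Lemma~\ref{lem:chain}, with probability greater than $1/2$ the chosen index satisfies $K_{j+1}\not\subseteq T(K_j)$. Since $T(K_j)$ is convex, it then misses a vertex of $K_{j+1}$, and the call at that vertex must return an inequality.

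Let $d$ be the least value for which an inequality is returned. With probability greater than $1/2$ it exists and satisfies $d<2\ell$, and repetition increases this probability. By~\eqref{eq:sound}, the number $192n^3rd$ then lies between $\ell$ and $384n^3r\ell$. If the algorithm uses split cuts, \eqref{eq:vector} gives a nonzero lattice vector of length at most $64n^2r\ell$. Both factors are $\rho(n)n^{O(c)}$. When $\rho$ is polynomially bounded, so is $r$, and we can try all indices $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} shows that (b) implies (a). Theorem~\ref{thm:lower}, with $\rho$ constant, gives the converse and the last assertion.
\end{proof}

\section{Rounds of Gomory cuts}\label{sec:gomory}
Consider a system of inequalities whose slacks are integral affine functions, and let $B$ be a basis. Let $t$ be a variable $y_i$ or the slack of a row outside $B$. Its tableau row is the identity
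\[
t=\beta+\sum_{j\in B}\lambda_js_j.
\]
Put $f=\{\beta\}$ and $f_j=\{-\lambda_j\}$. The \emph{fractional cut} of this row is
\begin{equation}\label{eq:frac}
\sum_{j\in B}f_js_j-f=\lfloor\beta\rfloor-t+\sum_{j\in B}\lceil\lambda_j\rceil s_j\ge0.
\end{equation}
Its slack is the integral affine function displayed. If $f>0$, the \emph{mixed-integer cut} is
\begin{equation}\label{eq:gmi}
\sum_{j\in B}\psi_js_j\ge1,\qquad\psi_j=\min\Bigl\{\frac{f_j}f,\frac{1-f_j}{1-f}\Bigr\}.
\end{equation}
We write it in the variables $y$ and scale it so that its coefficients and right-hand side are coprime integers. A Gomory round adds~\eqref{eq:frac}, and also~\eqref{eq:gmi} when $f>0$, for all $B$ and $t$. Nothing is deleted, so the derivations below do not interfere with each other, and all of them take place in the same rounds.

\subsection{Adding fractional cuts}
Fix a basis $B$, and let $\Delta$ be the absolute value of its determinant. The \emph{class} of an integral affine function $\beta+\sum_j\lambda_js_j$ is $\lambda$ modulo $\Z^B$. As Gomory observed~\cite{Gom63}, the classes form a group of order $\Delta$, namely the quotient of $\Z^n$ by the lattice generated by the normals in $B$. The classes of $y_1,\ldots,y_n$ generate this group. We represent each class by a vector $u\in[0,1)^B$ and put
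\[
t_u=\sum_{j\in B}u_js_j-\{u^\top b\}.
\]
Call $u$ \emph{present} if $u=0$ or $t_u$ is a slack of the current system. If a variable or slack has class $u$, then its fractional cut for the basis $B$ has slack $t_{-u}$. Thus one round makes $-u$ present, and two rounds make both $u$ and $-u$ present.

\begin{lemma}\label{lem:add}
After $O(n\log(2\Delta))$ Gomory rounds, every class is a sum of at most $n$ present classes with pairwise disjoint supports.
\end{lemma}
\begin{proof}
Suppose that $u$ and $v$ are present and that $u_j,v_j>0$ for some $j$. We claim that $u+v$ is present four rounds later. We may assume $u+v\ne0$. After one round, $-u$ and $-v$ are present. Their $j$th coordinates are $1-u_j$ and $1-v_j$. Replacing both classes by their negatives if necessary, we may assume $u_j+v_j\le1$.

Replace row $j$ of $B$ by the row with slack $t_{-u}$. The result is a basis, because $t_{-u}$ has the nonzero coefficient $1-u_j$ on $s_j$. In the tableau row of $t_v$ for this basis, the coefficient of $t_{-u}$ is $v_j/(1-u_j)\in(0,1]$. By~\eqref{eq:frac}, the slack of its fractional cut is $t_{-u}-t_v$, plus an integer combination of the other slacks in $B$, plus an integer. With respect to $B$, this slack has class $-u-v$. Two more rounds make both $u+v$ and $-u-v$ present, which proves the claim.

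The classes of $y_1,\ldots,y_n$ are present after two rounds. By the claim with $u=v$, their multiples by all powers of two up to $\Delta$ are present after $O(\log(2\Delta))$ rounds. Every class is a sum of $O(n\log(2\Delta))$ of these multiples. As long as two summands have intersecting supports, use the claim to replace them by their sum. Each replacement takes four rounds and reduces the number of summands. At the end, the nonzero summands have disjoint supports, so there are at most $n$ of them.
\end{proof}

In particular, these rounds imply every Chv\'atal--Gomory cut from the basis $B$. Let $\mu\in\R^B$ be nonnegative with $\sum_j\mu_ja_j\in\Z^n$, and write its class as $u^1+\cdots+u^k$ as in Lemma~\ref{lem:add}. The supports are disjoint, so $\{\mu_j\}=\sum_lu^l_j$ for every $j$. Therefore
\begin{equation}\label{eq:cg}
\sum_{j\in B}\mu_js_j-\{\mu^\top b\}=\sum_{j\in B}\lfloor\mu_j\rfloor s_j+\sum_{l=1}^kt_{u^l}+z,
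\end{equation}
where $z=\sum_l\{(u^l)^\top b\}-\{\mu^\top b\}$ is a nonnegative integer. Every row that occurs on the right with a positive coefficient has a normal of norm at most $\sum_j\mu_j\|a_j\|$.

\subsection{Controlling the coefficients}
Scaling a mixed-integer cut to integers can multiply the number of bits per coefficient by a factor of order $n$. Repeating this would make the bound in Lemma~\ref{lem:add} exponential. We therefore use~\eqref{eq:cg} to replace each mixed-integer cut by rows with smaller normals. Let $U_0$ be the largest norm of a normal in the original system.

\begin{lemma}\label{lem:phase}
Let $U\ge U_0$, and let $Q\subseteq P$ be defined by those rows of the current system whose normals have norm at most $U$. After $O(n^2\log(2nU))$ further rounds, the following holds. Every $x\in Q$ such that $\nz{\pi^\top x}>16\,w_Q(x,\pi)$ for some $\pi\in\Z^n$ violates a row whose normal has norm at most $18n^3MU$.
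\end{lemma}
\begin{proof}
Lemma~\ref{lem:witness} gives a basis $B$ of the rows defining $Q$ and a vector $\lambda$ with $\sum_j\lambda_ja_j\in\Z^n$, $\sum_j|\lambda_j|s_j(x)\le1/32$, and $\nz{\lambda^\top b}\ge1/8$. By Hadamard's inequality, $\Delta\le U^n$. Use Lemma~\ref{lem:add} to write the class of $\lambda$ as $u^1+\cdots+u^k$, and put
\[
\varphi_l=\nz{(u^l)^\top b},\qquad w_l=\sum_{j\in B}\nz{u^l_j}\,s_j(x).
\]
The triangle inequality gives $\sum_l\varphi_l\ge1/8$, and disjointness of the supports gives $\sum_lw_l\le1/32$. Hence $\varphi_l-2w_l\ge1/(16n)$ for some $l$.

The next round adds the mixed-integer cut of the row $t_{u^l}$ for the basis $B$. By~\eqref{eq:gmi}, its coefficients satisfy $0\le\psi_j\le\nz{u^l_j}/\varphi_l\le8n$, and they are not all zero. The function $h=\sum_j\psi_js_j-1$ therefore satisfies
\[
h(x)\le-\tfrac12,\qquad0<\|\nabla h\|\le8n^2U.
\]
The numbers $f$ and $f_j$ are multiples of $1/\Delta$. So multiplication by $\Delta^2f(1-f)$ turns the coefficients and the right-hand side of~\eqref{eq:gmi} into integers at most $\Delta^2$. The slack of the new row is thus a positive multiple of $h$, and its normal has norm at most $n\Delta^2U$.

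Now number the original rows so that the first $n$ form a basis and so that, in the expansion $\nabla h=\sum_{i=1}^n\theta_i\nabla s_i$, the coefficient $\theta_1$ has the largest absolute value. The new row and the original rows $2,\ldots,n$ form a basis $B'$ with determinant of magnitude at most $nU^{3n}$. Choose $\mu_1\in[2nM,\,2nM+1/|\theta_1|]$ with $\mu_1\theta_1\in\Z$, and put $\mu_i=\{-\mu_1\theta_i\}$ for $2\le i\le n$. The function
\[
t=\mu_1h+\sum_{i=2}^n\mu_is_i
\]
is a nonnegative combination of the slacks in $B'$, and its gradient is an integer vector. Since $x\in P$, we have $t(x)\le-nM+(n-1)M<0$. Apply Lemma~\ref{lem:add} to $B'$. By~\eqref{eq:cg}, the point $x$ violates one of the rows on the right side of that identity. Since $\|\nabla h\|/|\theta_1|\le nU_0$, the normal of this row has norm at most
\[
\mu_1\|\nabla h\|+\sum_{i=2}^n\mu_i\|a_i\|\le16n^3MU+2nU_0\le18n^3MU.
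\]
Each of the two applications of Lemma~\ref{lem:add} takes $O(n^2\log(2nU))$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gomory}]
Put $U_j=(18n^3M)^jU_0$. Divide the rounds into phases, where phase $j+1$ consists of the rounds of Lemma~\ref{lem:phase} for $U=U_j$. Let $Q_j$ be defined by the rows that are available after $j$ phases and whose normals have norm at most $U_j$. Then $P=Q_0\supseteq Q_1\supseteq\cdots\supseteq P_I$, and Lemma~\ref{lem:phase} shows that~\eqref{eq:hyp} holds with $\kappa=16$. By Proposition~\ref{prop:conv} and~\eqref{eq:sizes}, there is an $r=O(mn^3L)=O(L^3)$ such that every defining function $g$ of $P_I$ satisfies $g<1$ on $Q_r$.

If $P_I=\varnothing$, then $g\equiv1$, so $Q_r$ is empty. Otherwise, let $g$ be a defining function with maximum $g^*<1$ on $Q_r$. Linear programming duality gives a basis $B$ of the rows defining $Q_r$ and a vector $\mu\ge0$ with $g^*-g=\sum_{j\in B}\mu_js_j$. Since $g$ is integral, $\sum_j\mu_ja_j\in\Z^n$ and $\{\mu^\top b\}=\{g^*\}$. After one more application of Lemma~\ref{lem:add}, the identity~\eqref{eq:cg} shows that the system implies $g\le\lfloor g^*\rfloor\le0$. All cuts are valid for $P_I$, so the system now defines $P_I$.

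Finally, $\log U_r=O(rL)=O(L^4)$ and $n^2\le L$. Each phase, and also the last step, therefore takes $O(L^5)$ rounds. The total is $O(L^8)$.
\end{proof}

\section*{AI use disclosure}
This manuscript, including its proofs, was written by an AI system.

\end{document}
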